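\documentclass[a4paper,12pt]{article}
\usepackage[hmargin=2.54cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\bf Smallest Gaps Between Eigenvalues Across the Transition From Ginibre to Hermitian Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We find the asymptotic distribution of the $k$-th smallest eigenvalue gap of the complex elliptic Ginibre ensemble, uniformly in the parameter $\tau\in[0,1]$ that leads from the Ginibre ensemble to the GUE. After normalization, the Ginibre density $x^{4k-1}e^{-x^4}$ persists as long as $1-\tau\gg n^{-5/3}$, far beyond the scale $1-\tau\asymp n^{-1}$ of weak non-Hermiticity. The Hermitian density $x^{3k-1}e^{-x^3}$ holds for $1-\tau\ll n^{-5/3}$, and an explicit family of new laws appears in between. We prove the underlying Poisson approximation in total variation, with no cut-off at the spectral edges, for determinantal Coulomb gases with a confining $C^2$ potential along the real axis (no hard edges) and a Gaussian weight across it. We also obtain the limit law for the corresponding Hermitian ensembles perturbed by a deterministic matrix of Hilbert--Schmidt norm $\mathcal O(n^{-1/3})$.
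\end{abstract}

\section{Introduction}
This paper determines how the smallest eigenvalue gaps change when a complex Ginibre matrix is deformed into a Hermitian one. At the Ginibre end the $k$-th smallest gap has order $n^{-3/4}$ and, after normalization, a limiting density proportional to $x^{4k-1}e^{-x^4}$. At the Hermitian end the order is $n^{-4/3}$ and the density is proportional to $x^{3k-1}e^{-x^3}$. We answer two questions. How close to Hermitian must the matrix be before the first law gives way to the second? And which law is seen at that moment?

On the real line the subject goes back to Vinson \cite{Vin}, Soshnikov \cite{Sos}, and Ben Arous and Bourgade \cite{BB}. Later work covers several-matrix models \cite{FG}, Wigner matrices with smooth entries \cite{Bou}, and circular $\beta$-ensembles \cite{FW,CBE}. Shi and Jiang \cite{SJ} proved the Poisson limit for the complex Ginibre ensemble, and in the bulk for the Wishart ensemble and one-cut analytic unitary ensembles. Lopatto and Meeker \cite{LM} treated the real Ginibre ensemble in the bulk, away from the real axis. The closest work to ours is that of Charlier \cite{Cha}. He extended the Ginibre theorem of \cite{SJ} to a fixed regular potential that is analytic and strictly subharmonic near a droplet bounded by a smooth Jordan curve. This includes the elliptic ensemble for fixed $\tau<1$, and he proposed the regime $\tau\to1$ as an open direction.

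Typical local statistics in that regime are well understood. Fyodorov, Khoruzhenko and Sommers \cite{FKS} found that they cross over when $1-\tau\asymp n^{-1}$. They computed the limiting kernel and discussed the spacing distribution at short distances. See \cite{ACV,AB} for rigorous results and more general models, and \cite{BL} for the spacings of the real parts.

The smallest gaps turn out to go through two separate transitions. Their \emph{positions} change law at $1-\tau\asymp n^{-1}$, while their normalized \emph{sizes} change law only at $1-\tau\asymp n^{-5/3}$. The second scale has a simple explanation. Very close to the Hermitian limit, the imaginary parts of the eigenvalues have order $\sigma=\sqrt{(1-\tau)/(2n)}$. They alter a gap of length $n^{-4/3}$ as soon as $\sigma\asymp n^{-4/3}$, long before they are comparable to the mean spacing $n^{-1}$.

Two issues arise in the proof. First, the spectrum lies in a band whose width may be larger or smaller than the mean spacing, or even than the smallest gap, so no single local limit applies. Second, we count gaps in the whole spectrum and assume only that the potential is $C^2$, so we cannot appeal to edge asymptotics of the kernel. We deal with both by reducing the problem to a first moment, which we compute from upper bounds on the kernel alone.

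The results are stated in subsections 1.1, 1.2 and 1.3. Section 2 describes the method, sections 3 to 5 contain the proofs in the same order, and section 6 concludes.

\subsection{The Almost Hermitian Ensembles}
Given a measure $m_n$ on $\CC$, consider $n$ random points with law
\begin{equation}\label{gas}
\frac1{Z_n}\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_{j=1}^n m_n(d\lambda_j).
\end{equation}
We always label points by increasing real part. We write $t_1^{(n)}\le t_2^{(n)}\le\cdots$ for the ordered distances $|\lambda_i-\lambda_j|$, $i<j$.

Let $E$ be $\R$ or $\CC$, let $\Omega\subset E$ be open and nonempty, and let $V_n,V\in C^2(\Omega)$ be real functions, extended by $+\infty$ to $E\setminus\Omega$. We call $(V_n)$ \emph{admissible on $E$ with limit $V$} if the following hold.
\begin{enumerate}
\item[(A1)] $V_n\to V$ in $C^2$ on compact subsets of $\Omega$.
\item[(A2)] There is $c_0>0$ such that, for every $T$, outside some compact subset of $\Omega$ we have $V_n(z)\ge(1+c_0)\log(1+|z|^2)+T$ for all $n$.
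\end{enumerate}
Condition (A2) excludes hard edges. The equilibrium measure $\mu_V$ is the probability measure on $E$ minimizing $\iint\log|z-w|^{-1}d\mu\, d\mu+\int V d\mu$. For $E=\R$ it has a bounded density $\Psi$ (Lemma \ref{pot}). We assume nothing about its support.

Let $\gamma_\sigma$ be the centered real Gaussian law of variance $\sigma^2$, with $\gamma_0=\delta_0$. The \emph{almost Hermitian ensemble} is (\ref{gas}) with
\begin{equation}\label{thin}
m_n(dz)=e^{-nV_n(x)}\,dx\,\gamma_{\sigma_n}(dy),\qquad z=x+iy,\quad \sigma_n\ge0,\quad n\sigma_n^2\to0 .
\end{equation}
For $\sigma_n=0$ it is the eigenvalue law of the unitary ensemble with potential $V_n$. Consider the point process of gaps and their positions,
\[
\chi^{(n)}=\sum_{i<j}\delta_{(\lambda_j-\lambda_i,\ \Re\lambda_i)} .
\]
For $s,a\ge0$ put
\begin{equation}\label{w}
w_s(a)=\frac1{8\pi^2}\int_{-\pi a}^{\pi a}\int_{-\pi a}^{\pi a}(t-t')^2e^{-s^2(t-t')^2}\,dt\,dt'.
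\end{equation}
Writing $u=\xi+i\eta$, define a measure on $\{\xi>0\}\times\R$ by
\begin{equation}\label{Lam}
\Lambda_n(du,dx)=n^4\,|u|^2\,d\xi\,\gamma_{\sqrt2\sigma_n}(d\eta)\ w_{n\sigma_n}(\Psi(x))\,dx .
\end{equation}
The mass that it gives to $\{|u|\le r\}$ is
\begin{equation}\label{Ln}
L_n(r)=n^4\,G_{\sigma_n}(r)\int_\R w_{n\sigma_n}(\Psi(x))\,dx,
\end{equation}
where, by polar coordinates and with $I_0$ the modified Bessel function,
\begin{equation}\label{G}
G_\sigma(r)=\frac{\sqrt\pi}{2\sigma}\int_0^r t^3e^{-t^2/(8\sigma^2)}I_0\Bigl(\frac{t^2}{8\sigma^2}\Bigr)dt,\qquad G_0(r)=\frac{r^3}3 .
\end{equation}
Our main result says that the single formula (\ref{Lam}) is valid in every regime.

\begin{theorem}\label{main}
Let $(V_n)$ be admissible on $\R$ and let $\sigma_n\ge0$ satisfy $n\sigma_n^2\to0$. Let $r_n>0$ be any sequence for which $L_n(r_n)$ is bounded. Then, on $\{|u|\le r_n\}\times\R$, the total variation distance between the law of $\chi^{(n)}$ and that of the Poisson process with intensity $\Lambda_n$ tends to zero.
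\end{theorem}

The two transitions can now be read off. Put $J=\frac{\pi^2}3\int\Psi^4dx$.

\begin{corollary}\label{cor1}
Let $V_n,\sigma_n$ be as in Theorem \ref{main}, and suppose that $\sigma_n$ belongs to one of the following regimes.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|l|l|l}
\text{regime}&\text{scale }a_n&L(x)&\text{position}\\ \hline
n^{-1}\ll\sigma_n\ll n^{-1/2}&\sigma_nn^{-1/4}&x^4/64&\Psi\\
n\sigma_n\to s\in(0,\infty)&n^{-5/4}&\frac{\sqrt\pi}{8s}x^4\int w_s(\Psi)&w_s(\Psi)\\
n^{-4/3}\ll\sigma_n\ll n^{-1}&\sigma_n^{1/4}n^{-1}&\frac{\sqrt\pi}8Jx^4&\Psi^4\\
n^{4/3}\sigma_n\to s\in(0,\infty)&n^{-4/3}&JG_s(x)&\Psi^4\\
n^{4/3}\sigma_n\to0&n^{-4/3}&Jx^3/3&\Psi^4
\end{array}
\]
Then for $0<x_1<y_1<\dots<x_k<y_k$,
\[
\PP\bigl(x_j<t^{(n)}_j/a_n<y_j,\ 1\le j\le k\bigr)\to\bigl(e^{-L(x_k)}-e^{-L(y_k)}\bigr)\prod_{j<k}\bigl(L(y_j)-L(x_j)\bigr).
\]
In particular $t_k^{(n)}/a_n$ has limiting density $L'L^{k-1}e^{-L}/(k-1)!$. The positions $\Re\lambda_i$ of these $k$ gaps are asymptotically independent of each other and of the sizes, with density proportional to the last column.
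\end{corollary}

The fourth row is the crossover law. The function $G_s(x)$ behaves like $\sqrt\pi x^4/(8s)$ for small $x$ and like $x^3/3$ for large $x$.

\begin{remark}
The case $\sigma_n=0$ removes the analyticity, the one-cut condition and the edge cut-off $\epsilon_0$ from \cite[Theorem 1.4]{SJ}. The Wishart ensemble with $N$ samples has $V_n(x)=\frac Nnx-(\frac Nn-1)\log x$ on $\Omega=(0,\infty)$. This is admissible when $N/n\to\beta\in(1,\infty)$, so the cut-off can be removed there too, as expected in \cite[Remark 1.2]{SJ}. The case $\beta=1$, in which $J=\infty$, is not covered.
\end{remark}

\subsection{The Planar and Elliptic Ginibre Ensembles}
To reach the Ginibre end we need the analogous statement for a spectrum of positive area. Let $dA$ be the area measure and take $m_n=e^{-nQ_n}dA$ in (\ref{gas}). If $(Q_n)$ is admissible on $\CC$ with limit $Q$, then $\mu_Q$ has a density $\rho$, equal to $\Delta Q/(4\pi)$ on its support.

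\begin{theorem}\label{planar}
Let $(Q_n)$ be admissible on $\CC$ and fix $R>0$. On $\{\Re u>0,\ |u|\le R\}\times\CC$, the process $\sum_{i<j}\delta_{(n^{3/4}(\lambda_j-\lambda_i),\,\lambda_i)}$ converges in total variation to the Poisson process with intensity $\pi|u|^2\rho(z)^3\,dA(u)\,dA(z)$.
\end{theorem}

\begin{remark}
This intensity is the one in \cite[Theorem 1.1]{SJ} for $Q=|z|^2$ and in \cite[Theorem 1.1]{Cha}, except that those papers order the points by imaginary part. Relative to \cite{Cha}, we drop analyticity, strict subharmonicity, regularity and the condition on the boundary of the droplet. In particular the induced Ginibre and truncated unitary ensembles simulated there are covered.
\end{remark}

Let $H_1,H_2$ be independent GUE matrices whose entries have variance $1/n$. The \emph{elliptic Ginibre ensemble} is
\[
X_\tau=\sqrt{\tfrac{1+\tau}2}\,H_1+i\sqrt{\tfrac{1-\tau}2}\,H_2,\qquad 0\le\tau\le1 .
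\]
For $\tau<1$ its eigenvalues follow (\ref{gas}) with weight $\exp(-\frac{nx^2}{1+\tau}-\frac{ny^2}{1-\tau})$; see \cite{FKS}. The two theorems combine into one formula for the whole family.

\begin{corollary}\label{cor2}
Let $L_{n,\tau}(r)$ be given by (\ref{Ln}) with $\sigma_n^2=(1-\tau^2)/(4n)$ and $\Psi(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$. For each fixed $k$, the gaps of $X_\tau$ satisfy
\[
\lim_{n\to\infty}\ \sup_{0\le\tau\le1}\ \sup_{r>0}\ \biggl|\PP\bigl(t_k^{(n)}>r\bigr)-e^{-L_{n,\tau}(r)}\sum_{j=0}^{k-1}\frac{L_{n,\tau}(r)^j}{j!}\biggr|=0 .
\]
In particular, a suitable multiple of $t_k^{(n)}$ has limiting density proportional to $x^{4k-1}e^{-x^4}$ if $n^{5/3}(1-\tau_n)\to\infty$. If $n^{5/3}(1-\tau_n)\to2s^2$ with $0\le s<\infty$, then
\[
\PP\bigl(n^{4/3}t_1^{(n)}>x\bigr)\to\exp\Bigl(-\frac{32}{45\pi^2}\,G_s(x)\Bigr).
\]
\end{corollary}

\subsection{The Perturbed Unitary Ensembles}
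In the critical window we can also treat matrices whose eigenvalues need not be determinantal. Let $H_n$ be a random Hermitian matrix, invariant in law under unitary conjugation, whose eigenvalues follow (\ref{gas}) and (\ref{thin}) with $\sigma_n=0$ and $(V_n)$ admissible. Let $B_n$ be a deterministic complex matrix and $W_n=(B_n-B_n^*)/(2i)$. Scalar shifts do not affect gaps, so we take $B_n$ traceless. Let $g,g'$ be independent standard complex Gaussian vectors in $\CC^n$.

\begin{theorem}\label{pert}
Suppose that $\operatorname{tr}B_n=0$, that $\|B_n\|_{\HS}=\mathcal O(n^{-1/3})$, and that the law of $n^{1/3}(g^*W_ng-g'^*W_ng')$ converges weakly to $\nu$. Let $\lambda_j$ be the eigenvalues of $H_n+B_n$. For every $R>0$, the restriction of $\sum_{i<j}\delta_{(n^{4/3}(\lambda_j-\lambda_i),\,\Re\lambda_i)}$ to $\{|u|\le R\}\times\R$ converges in distribution, as a random finite measure, to the Poisson process with intensity
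\[
\frac{\pi^2}3\,|u|^2\,d\xi\,\nu(d\eta)\,\Psi(x)^4\,dx,\qquad \xi>0,\quad |u|\le R.
\]
\end{theorem}

\begin{remark}
A limit $\nu$ always exists along subsequences, since the variances are bounded. If $n^{1/3}\|W_n\|_{\HS}\to s$ and $n^{1/3}\|W_n\|_{\rm op}\to0$, then $\nu=\gamma_{\sqrt2s}$ by Lindeberg's theorem, and we recover the crossover law $L=JG_s$. If $W_n$ is the traceless part of a rank one matrix of norm $sn^{-1/3}$, then $\nu$ is a two-sided exponential law.
\end{remark}

\section{Outline of the Proof}
The arguments in \cite{BB,SJ,Cha} follow Soshnikov in computing all factorial moments of a thinned process. We need only the first moment. Proposition \ref{poisson} shows that, for any weight in (\ref{gas}), the pairs at distance at most $r$ are nearly Poisson if their mean number is bounded and every disk of radius $r$ contains few points on average. It combines the Palm form of Stein's method \cite{BaBr} with the monotone coupling of determinantal processes \cite{Gol,Lyo}. This combination was used earlier by Otto \cite{Ott}, and by Lopatto and Otto \cite{LO} for the largest Ginibre gap. For close pairs it requires no decay of the kernel.

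It remains to find the intensity. After rescaling, limits of weighted polynomials lie in an explicit space of entire functions. This is a Paley--Wiener space, with the kernel of \cite{FKS}, when $n\sigma_n$ is bounded (Lemma \ref{narrow}). It is a Bargmann--Fock space when $n\sigma_n\to\infty$ (Lemma \ref{wide}). The inclusion bounds the kernel from above. The upper bound already has the correct total mass, so it must be attained almost everywhere. This way of turning an upper bound into an asymptotic formula comes from Berman \cite{Ber}, and the comparison of kernels on the line is close to Lubinsky's method \cite{Lub}. Uniform bounds then justify integration over the whole spectrum, so the edges need no separate treatment.

For Theorem \ref{pert} we show that every small gap comes from a $2\times2$ block in the eigenbasis of $H_n$, and we compute exactly how such a block transforms the Hermitian intensity $t^2dt$.

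\section{Proofs for the Almost Hermitian Case}
Below, $n$ is large and $C,c>0$ are constants independent of $n$. The letter $p$ denotes a polynomial of degree less than $n$, and $\|p\|$ is its norm in $L^2(m_n)$. Let $K_n$ be the reproducing kernel of this space, so that $K_n(z,z)=\max_{\|p\|=1}|p(z)|^2$. The correlation functions of (\ref{gas}) with respect to $m_n$ are $\rho_k=\det(K_n(z_i,z_j))_{i,j\le k}$. When $m_n=e^{-\varphi_n}dA$, we write $R_1,R_2$ for the first two correlation functions with respect to area.

\begin{proposition}\label{poisson}
Let $\Xi$ be the point process of unordered pairs $\{\lambda_i,\lambda_j\}$ with $|\lambda_i-\lambda_j|\le r$ in the ensemble (\ref{gas}). Let $\theta$ be the expected number of such pairs and put $\delta=\sup_z\E\#\{j:|\lambda_j-z|\le r\}$. If $\Pi$ is the Poisson process with intensity $\E\Xi$, then
\[
\dtv(\Xi,\Pi)\le12\,\theta\delta .
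\]
\end{proposition}

\begin{proof}
Let $\Xi^e$ be the reduced Palm version of $\Xi$ at the pair $e$. We use the inequality
\begin{equation}\label{stein}
\dtv(\Xi,\Pi)\le2\int\dtv(\Xi^e,\Xi)\,\E\Xi(de),
\end{equation}
a form of the bound in \cite{BaBr}. To verify it, let $F$ take values in $[0,1]$, put $D_eF=F(\cdot+\delta_e)-F$, and let a subscript $t$ denote independent thinning with retention probability $t$. With $\Pi$ independent of the other processes,
\[
\frac d{dt}\E F(\Xi_t+\Pi_{1-t})=\int\bigl[\E D_eF(\Xi^e_t+\Pi_{1-t})-\E D_eF(\Xi_t+\Pi_{1-t})\bigr]\,\E\Xi(de).
\]
Since $|D_eF|\le1$, integration over $0\le t\le1$ gives (\ref{stein}).

Let $\mathcal X=\{\lambda_1,\dots,\lambda_n\}$ and $e=\{z,w\}$. By (\ref{gas}), given points at $z$ and $w$, the remaining points form the determinantal process $\mathcal X'$ associated with the subspace of polynomials vanishing at $z$ and $w$. Determinantal projection processes are stochastically increasing in the subspace (\cite{Gol}, \cite[Section 3]{Lyo}), so there is a coupling with $\mathcal X'\subset\mathcal X$. Under this coupling $\Xi^e=\Xi$ unless $\mathcal X'$ has a point within distance $r$ of $z$ or $w$, or some close pair of $\mathcal X$ is not contained in $\mathcal X'$. The first event has probability at most $2\delta$.

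For the second, take an orthonormal basis $p_1,\dots,p_n$ such that $p_3,\dots,p_n$ span the subspace. Then
\[
\rho_2(a,b)=\sum_{i<j}|p_i(a)p_j(b)-p_j(a)p_i(b)|^2,
\]
and the two-point function $\rho_2'$ of $\mathcal X'$ is the same sum over $3\le i<j$. Hence
\[
\rho_2(a,b)-\rho_2'(a,b)\le2\sum_{i=1}^2\bigl(|p_i(a)|^2K_n(b,b)+|p_i(b)|^2K_n(a,a)\bigr).
\]
The integral of the right side over $\{|a-b|\le r\}$ is at most $8\delta$. So the expected number of unordered close pairs that are lost is at most $4\delta$. Thus $\dtv(\Xi^e,\Xi)\le6\delta$, and (\ref{stein}) finishes the proof.
\end{proof}

The next two lemmas concern reproducing kernels $\kappa(\zeta,\omega)$ of Hilbert spaces of entire functions. For such a kernel put
\[
D[\kappa](\zeta,\omega)=\frac{\kappa(\zeta,\zeta)\kappa(\omega,\omega)-|\kappa(\zeta,\omega)|^2}{|\zeta-\omega|^2},
\]
extended by continuity to $\zeta=\omega$.

\begin{lemma}\label{kern}
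(Comparison of kernels) Let $\kappa_n,\kappa$ be the kernels of spaces $\mathcal H_n,\mathcal H$.
\begin{enumerate}
\item If $|\omega-\zeta|\le1$, then $D[\kappa](\zeta,\omega)\le\kappa(\zeta,\zeta)\max_{|\omega'-\zeta|\le1}\kappa(\omega',\omega')$.
\item If $\kappa_n\to\kappa$ locally uniformly, then $D[\kappa_n]\to D[\kappa]$ locally uniformly.
\item Suppose that $\kappa_n(\zeta,\zeta)$ is locally bounded uniformly in $n$. Suppose also that every locally uniform subsequential limit of functions from the unit balls of $\mathcal H_n$ lies in the unit ball of $\mathcal H$. Then $(\kappa_n)$ is a normal family and each limit point satisfies $\kappa_\infty(\zeta,\zeta)\le\kappa(\zeta,\zeta)$. If equality holds on a line segment, then $\kappa_\infty=\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textsc{Part 1.} The numerator of $D[\kappa]$ equals $\kappa(\zeta,\zeta)\sup\{|f(\omega)|^2:\|f\|\le1,\ f(\zeta)=0\}$. Apply the Schwarz lemma to $f$.

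\textsc{Part 2.} The function $\kappa_n(\zeta,\zeta')\kappa_n(\omega,\omega')-\kappa_n(\zeta,\omega')\kappa_n(\omega,\zeta')$ is entire in $(\zeta,\omega,\bar\zeta',\bar\omega')$ and divisible by $(\zeta-\omega)(\bar\zeta'-\bar\omega')$. By the maximum principle, the division preserves locally uniform convergence.

\textsc{Part 3.} Montel's theorem applies both to the kernels and to the unit balls. We have $\sum_{i,j}c_i\bar c_j\kappa_n(\zeta_i,\zeta_j)=\max_{\|f\|\le1}|\sum_ic_if(\zeta_i)|^2$. Passing to a limit of maximizers shows that $\kappa-\kappa_\infty$ is a positive semidefinite kernel. If it vanishes at $(\zeta,\zeta)$, it therefore vanishes at $(\zeta,\omega)$ for all $\omega$. The identity theorem gives the last claim.
\end{proof}

\begin{lemma}\label{fock}
(Planar local limit) Let $m_n=e^{-\varphi_n}dA$. Suppose that for some points $z_n$, scales $\ell_n>0$, polynomials $q_n$ and $a\in\R$,
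\[
\psi_n(\zeta):=\varphi_n(z_n+\ell_n\zeta)-2\Re q_n(\zeta)\to a|\zeta|^2\quad\text{locally uniformly.}
\]
\begin{enumerate}
\item We have $\ell_n^2R_1(z_n)\le C$, and $R_2(z_n,z_n+u)\le C\ell_n^{-4}|u|^2R_1(z_n)$ for $|u|\le\ell_n$. Here $C$ depends only on a bound for $|\psi_n|$ on $\{|\zeta|\le2\}$.
\item We have $\limsup\ell_n^2R_1(z_n)\le\max(a,0)/\pi$.
\item Suppose that $a>0$ and that the average of $\ell_n^2R_1$ over $\{|z-z_n|\le\ell_n\}$ tends to $a/\pi$. If $r_n=o(\ell_n)$, then $\ell_n^6|u|^{-2}R_2(z_n,z_n+u)\to a^3/\pi^2$ uniformly for $0<|u|\le r_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal H_n$ consist of the functions $f(\zeta)=\ell_np(z_n+\ell_n\zeta)e^{-q_n(\zeta)}$, with squared norm $\|p\|^2=\int|f|^2e^{-\psi_n}dA$. Then
\begin{align*}
\ell_n^2R_1(z_n+\ell_n\zeta)&=\kappa_n(\zeta,\zeta)e^{-\psi_n(\zeta)},\\
\ell_n^6|u|^{-2}R_2(z_n,z_n+u)&=D[\kappa_n](0,u/\ell_n)\,e^{-\psi_n(0)-\psi_n(u/\ell_n)}.
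\end{align*}
The sub-mean value inequality on unit disks bounds $\kappa_n(\zeta,\zeta)$ locally, and Lemma \ref{kern}(1) gives part 1. By Fatou's lemma, Lemma \ref{kern}(3) applies with $\mathcal H$ the space of entire functions in $L^2(e^{-a|\zeta|^2}dA)$. This space is $\{0\}$ if $a\le0$, and otherwise has kernel $\kappa=\frac a\pi e^{a\zeta\bar\omega}$. Part 2 follows. Under the hypothesis of part 3, every limit point agrees with $\kappa$ on the diagonal over the unit disk. Hence $\kappa_n\to\kappa$, and we conclude by Lemma \ref{kern}(2), since $D[\kappa](0,0)=a^3/\pi^2$.
\end{proof}

We recall some potential theory \cite[Chapters I and II]{ST}. Let $V$ be a member or the limit of an admissible sequence on $E$. Then $\mu_V$ has compact support $S\subset\Omega$. For a suitable constant $F$, the function
\[
\check V(z)=F+2\int\log|z-t|\,d\mu_V(t)
\]
is continuous on $\CC$, with $\check V\le V$ on $E$ and $\check V=V$ on $S$. The \emph{domination principle} states that if $f$ is subharmonic on $\CC$, $f\le2\log|z|+\mathcal O(1)$ at infinity and $f\le V$ on $S$, then $f\le\check V$ on $\CC$. We write $S_n,\check V_n$ for the objects attached to $V_n$.

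\begin{lemma}\label{pot}
Let $(V_n)$ be admissible on $E$.
\begin{enumerate}
\item There is a compact set $\Sigma_0\subset\Omega$, containing $S$ and all $S_n$, such that $V_n-\check V_n\ge1+c_0\log(1+|z|^2)$ on $E\setminus\Sigma_0$. Moreover $\check V_n\to\check V$ uniformly on $\CC$.
\item There is $C_1$ such that $\check V_n(z+h)+\check V_n(z-h)-2\check V_n(z)\le C_1|h|^2$ for all $z\in\CC$ and all small $h\in E$. The same holds for $\check V$.
\item If $E=\R$, then
\begin{equation}\label{lip}
\check V_n(x+iy)\le\check V_n(x)+C|y|\qquad\text{on }\CC .
\end{equation}
Moreover $\mu_V$ has a bounded density $\Psi$ such that, for every $x_0\in\R$ and $\epsilon>0$, on a fixed neighborhood of $x_0$ in $\CC$ and for all large $n$,
\begin{equation}\label{type}
\check V_n(x+iy)\le V_n(x)+(2\pi\Psi(x_0)+\epsilon)|y| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\textsc{Part 1.} On a fixed closed segment in $\Omega$ we have $\check V_n\le V_n\le C$. Comparison with the Green function of its complement gives $\check V_n\le\log(1+|z|^2)+C$ on $\CC$, and likewise for $\check V$. So (A2) provides $\Sigma_0$. The domination principle, used in both directions, gives $|\check V_n-\check V|\le\max_{\Sigma_0}|V_n-V|\to0$.

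\textsc{Part 2.} This is the usual translation argument for obstacle problems. For $z\in S_n$ and small $h\in E$,
\[
\tfrac12\bigl(\check V_n(z+h)+\check V_n(z-h)\bigr)\le\tfrac12\bigl(V_n(z+h)+V_n(z-h)\bigr)\le V_n(z)+\tfrac12C_1|h|^2 .
\]
Apply the domination principle to the left side minus $\frac12C_1|h|^2$.

\textsc{Part 3.} In the upper half plane $\check V_n$ is harmonic, and $\partial_y\check V_n/(2\pi)$ is the Poisson integral of $\mu_{V_n}$. Thus $0\le\partial_y\check V_n\le2/y$. By part 2, $\partial_y^2\check V_n=-\partial_x^2\check V_n\ge-C_1$, so $\partial_y\check V_n+C_1y$ is nondecreasing in $y>0$. Comparing with $y=1$ gives $\partial_y\check V_n\le2+C_1$. As $\check V_n$ is even in $y$, (\ref{lip}) follows.

The same facts hold for $\check V$. Hence $\mu_V$ has a bounded density, and the limit $\Psi(x)=\lim_{y\downarrow0}\partial_y\check V(x+iy)/(2\pi)$ exists for every $x$ and is a version of it. Choose $y_0>0$ with
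\[
\partial_y\check V(x_0+iy_0)+C_1y_0<2\pi\Psi(x_0)+\epsilon .
\]
Uniformly convergent harmonic functions have locally uniformly convergent derivatives. So this inequality persists for $\check V_n$ with $n$ large and with $x_0$ on the left replaced by any nearby $x$. By monotonicity, $\partial_y\check V_n(x+iy)<2\pi\Psi(x_0)+\epsilon$ for $0<y\le y_0$. Integrating in $y$ gives (\ref{type}).
\end{proof}

From now on $\Sigma$ is a compact subset of $\Omega$ containing $\Sigma_0$ in its interior. For the rest of this section $m_n$ is given by (\ref{thin}), and we write $\sigma=\sigma_n$.

\begin{lemma}\label{sup}
(Uniform bound and negligible set) For all $z\in\CC$,
\begin{equation}\label{BW}
K_n(z,z)\le C\min(n,\sigma^{-1})\,e^{n\check V_n(z)} .
\end{equation}
The expected number of points with real part outside $\Sigma_0$ is at most $e^{-n/2}$.
\end{lemma}

\begin{proof}
Let $\|p\|=1$, and let $M=\max_{S_n}|p|^2e^{-nV_n}$ be attained at $x_0$. The domination principle gives $|p|^2\le Me^{n\check V_n}$, so we have to bound $M$. Put
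\[
f(z)=p(z)\exp\bigl(-\tfrac n2\bigl(V_n(x_0)+V_n'(x_0)(z-x_0)\bigr)\bigr).
\]
Then $|f(x_0)|^2=M$, and $|f(z)|^2\asymp|p(z)|^2e^{-nV_n(x)}$ for $|z-x_0|\le n^{-1/2}$.

If $\sigma\ge1/n$, the measure $dx\,\gamma_\sigma(dy)$ has density at least $c/\sigma$ on the disk $|z-x_0|\le\sigma$. The sub-mean value inequality on that disk gives $M\le C/\sigma$.

If $\sigma\le1/n$, then (\ref{lip}) gives $|f|^2\le CM$ on $|z-x_0|\le1/n$. By Cauchy's estimate, $|f|^2\ge M/4$ on a square $|x-x_0|,|y|\le c/n$. This square has $dx\,\gamma_\sigma(dy)$-measure at least $c'/n$, so $M\le Cn$. This proves (\ref{BW}).

By (\ref{BW}), (\ref{lip}) and Lemma \ref{pot}(1), the expected number in question is at most
\[
Cn\int_{\R\setminus\Sigma_0}e^{-n(V_n-\check V_n)(x)}dx\int e^{Cn|y|}\gamma_\sigma(dy)\le Cn\,e^{-n+Cn^2\sigma^2},
\]
and $n^2\sigma^2=o(n)$.
\end{proof}

We record some elementary properties of (\ref{w}) and (\ref{G}). From $w_s(a)=\frac1{4\pi^2}\int_0^{2\pi a}(2\pi a-t)t^2e^{-s^2t^2}dt$ we get
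\begin{equation}\label{wasym}
w_0(a)=\frac{\pi^2a^4}3,\qquad s^3w_s(a)\uparrow\frac a{8\sqrt\pi}\quad(s\to\infty).
\end{equation}
From $G_\sigma(r)=\int_{\xi>0,|u|\le r}|u|^2d\xi\,\gamma_{\sqrt2\sigma}(d\eta)$ we see that $G_\sigma(r)$ is continuous in $\sigma\ge0$, that $G_{c\sigma}(cr)=c^3G_\sigma(r)$, and that
\begin{equation}\label{Gasym}
G_\sigma(r)\asymp r^3\min(1,r/\sigma),\qquad G_\sigma(r)\sim\frac{\sqrt\pi\,r^4}{8\sigma}\quad(r/\sigma\to0).
\end{equation}

Let $r_n$ be as in Theorem \ref{main}. Let $\delta_n$ be the quantity $\delta$ of Proposition \ref{poisson} for $r=r_n$, and let $\epsilon_n$ be the total variation norm of $\E\chi^{(n)}-\Lambda_n$ on $\{|u|\le r_n\}\times\R$. We shall show that both tend to zero, and for this we may pass to subsequences freely. By Lemma \ref{sup}, positions outside $\Sigma$ contribute at most $ne^{-n/2}$ to $\epsilon_n$.

\begin{lemma}\label{narrow}
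(Narrow band) If $s_n:=n\sigma\to s\in[0,\infty)$, then $\delta_n\to0$ and $\epsilon_n\to0$.
\end{lemma}

\begin{proof}
Here $n^4G_\sigma(r_n)$ is bounded, so $nr_n\to0$ by (\ref{Gasym}). By (\ref{BW}) and (\ref{lip}),
\begin{equation}\label{one}
K_n(z,z)e^{-nV_n(x)}\le Cne^{Cn|y|}.
\end{equation}
Integrating over a vertical strip of width $2r_n$ gives $\delta_n\le Cnr_n\to0$.

\textsc{(1) Upper bound.} Fix $x\in\Sigma$ and put $b=\pi\Psi(x)$. Let $\mathcal H_n$ consist of the functions
\[
f(\zeta)=n^{-1/2}p(x+\zeta/n)\exp\bigl(-\tfrac12(nV_n(x)+V_n'(x)\zeta)\bigr),
\]
with squared norm
\[
\|p\|^2=\iint|f(t+iv)|^2e^{-\psi_n(t)}dt\,\gamma_{s_n}(dv),\qquad\psi_n(t)=nV_n(x+t/n)-nV_n(x)-V_n'(x)t .
\]
We have $\psi_n\to0$ locally uniformly in $t$, uniformly in $x\in\Sigma$. By (\ref{one}), the kernel of $\mathcal H_n$ satisfies
\begin{equation}\label{kb}
\kappa_n(\zeta,\zeta)\le Ce^{\psi_n(\Re\zeta)+C|\Im\zeta|}.
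\end{equation}
Let $f$ be a limit of functions from the unit balls. By (\ref{BW}) and (\ref{type}), $|f(\zeta)|\le Ce^{b|\Im\zeta|}$. By Fatou's lemma and the weak convergence $\gamma_{s_n}\to\gamma_s$, we have $\iint|f(t+iv)|^2dt\,\gamma_s(dv)\le1$. In particular $f$ is square integrable on some horizontal line. The Paley--Wiener theorem now gives
\[
f(\zeta)=\int_{-b}^b\hat f(t)e^{it\zeta}dt,\qquad2\pi\int_{-b}^b|\hat f(t)|^2e^{2s^2t^2}dt\le1 .
\]
So Lemma \ref{kern}(3) applies with
\[
\kappa(\zeta,\omega)=\frac1{2\pi}\int_{-b}^be^{it(\zeta-\bar\omega)-2s^2t^2}dt .
\]
Note that $\int\kappa(t+iv,t+iv)\gamma_s(dv)=b/\pi=\Psi(x)$ for every real $t$.

\textsc{(2) The bound is attained.} Let $N_n(x)$ be the expected number of points with real part in $[x,x+1/n]$. For $x\in\Sigma$,
\[
N_n(x)=\int_0^1\int\kappa_n(t+iv,t+iv)e^{-\psi_n(t)}\gamma_{s_n}(dv)\,dt .
\]
The bound (\ref{kb}) shows that $N_n\le C$ on $\Sigma$, and it allows us to pass to the limit in this integral along any convergent subsequence of kernels. Step (1) thus gives $\limsup N_n(x)\le\Psi(x)$, whence $\int_\Sigma(N_n-\Psi)_+\to0$. On the other hand $\int_\R N_n=1$, so $\int_\Sigma N_n\to1=\int_\Sigma\Psi$ by Lemma \ref{sup}. Therefore $N_n\to\Psi$ in $L^1(\Sigma)$, and almost everywhere after passing to a subsequence. At a point $x$ of convergence, every limit point of $(\kappa_n)$ agrees with $\kappa$ on the diagonal over $[0,1]$. By Lemma \ref{kern}(3), $\kappa_n\to\kappa$ for almost every $x\in\Sigma$.

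\textsc{(3) The intensity.} If $y,y'$ are independent with law $\gamma_\sigma$, then $y'-y$ and $n(y+y')/2$ are independent with laws $\gamma_{\sqrt2\sigma}$ and $\gamma_{s_n/\sqrt2}$. So for $x\in\Sigma$, the density of $\E\chi^{(n)}$ with respect to $n^4|u|^2d\xi\,\gamma_{\sqrt2\sigma}(d\eta)\,dx$ is
\[
g_n(u,x)=e^{-\psi_n(n\xi)}\int D[\kappa_n]\bigl(iv-\tfrac i2n\eta,\ iv-\tfrac i2n\eta+nu\bigr)\,\gamma_{s_n/\sqrt2}(dv).
\]
For $|u|\le1/n$ the integrand is at most $Ce^{C|v|}$, by Lemma \ref{kern}(1) and (\ref{kb}). Thus
\begin{equation}\label{two}
g_n(u,x)\le C\qquad(|u|\le1/n,\ x\in\Sigma).
\end{equation}
By Lemma \ref{kern}(2), for almost every $x$ the function $g_n(u,x)$ converges to $\int D[\kappa](iv,iv)\gamma_{s/\sqrt2}(dv)$, uniformly for $|u|\le r_n$. Now
\[
D[\kappa](iv,iv)=\frac1{8\pi^2}\int_{-b}^b\int_{-b}^b(t-t')^2e^{-2(t+t')v-2s^2(t^2+t'^2)}dt\,dt'
\]
and $\int e^{-2(t+t')v}\gamma_{s/\sqrt2}(dv)=e^{s^2(t+t')^2}$. Hence the limit is $w_s(\Psi(x))$. By dominated convergence,
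\[
\epsilon_n\le n^4G_\sigma(r_n)\int_\Sigma\sup_{|u|\le r_n}|g_n(u,x)-w_{s_n}(\Psi(x))|\,dx+ne^{-n/2}\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{wide}
(Wide band) If $n\sigma\to\infty$, then $\delta_n\to0$ and $\epsilon_n\to0$.
\end{lemma}

\begin{proof}
By (\ref{wasym}) and (\ref{Gasym}), $r_n\le C\sigma n^{-1/4}$. We have $m_n=e^{-\varphi_n}dA$ with
\[
\varphi_n(z)=nV_n(x)+\frac{y^2}{2\sigma^2}+\log(\sqrt{2\pi}\sigma).
\]
Since $n\sigma^2\to0$ and $\frac12(\Im\zeta)^2=\frac14|\zeta|^2-\frac14\Re\zeta^2$, the hypothesis of Lemma \ref{fock} holds with $\ell_n=\sigma$ and $a=1/4$. It holds uniformly over all $z_n$ whose real part lies in a given compact subset of $\Omega$. In particular $R_1\le C\sigma^{-2}$ at such points, and $\delta_n\le Cr_n^2/\sigma^2+e^{-n/2}\to0$.

Put $h=2n\sigma^2$, so that $h\to0$ and $nh\to\infty$, and define
\[
F_n(x,v)=2\sigma^2R_1(x+ihv).
\]
This is a probability density on $\R^2$, whose mass outside $\Sigma\times\R$ tends to zero. For $x\in\Sigma$, Lemma \ref{fock} together with (\ref{BW}) and (\ref{lip}) gives
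\begin{equation}\label{Fn}
\limsup F_n(x,v)\le\frac1{2\pi},\qquad F_n(x,v)\le C\min\bigl(1,e^{nh(C|v|-v^2)}\bigr).
\end{equation}

\textsc{(1) Outer part.} Fix $x\in\Sigma$ and put $b=\pi\Psi(x)$. We claim that $F_n(x,v)\to0$ if $|v|>b$. By symmetry let $v>b$. Choose $p$ with $\|p\|=1$ and $|p(x+ihv)|^2=K_n(x+ihv,x+ihv)$, and consider the subharmonic function
\[
U_n(\zeta)=\frac1{nh}\log\bigl(\sigma|p(x+h\zeta)|^2\bigr)-\frac{V_n(x)}h-V_n'(x)\Re\zeta .
\]
The bound $R_1\le C\sigma^{-2}$ gives $U_n(\zeta)\le(\Im\zeta)^2+o(1)$. The bounds (\ref{BW}) and (\ref{type}) give $U_n(\zeta)\le2b|\Im\zeta|+o(1)$. Both hold locally uniformly, because replacing $V_n$ by its tangent at $x$ costs $\mathcal O(h|\zeta|^2)$.

Consequently $U_n(\zeta)-2b\Im\zeta+b^2$ is at most $o(1)$ on the line $\Im\zeta=b$ and at most $b^2+o(1)$ above it, locally uniformly. Apply the maximum principle in the half disk $\{|\zeta-ib|<T,\ \Im\zeta>b\}$. The harmonic measure of the circular arc seen from $iv$ tends to zero as $T\to\infty$. Letting first $n$ and then $T$ tend to infinity, we obtain $\limsup U_n(iv)\le2bv-b^2$. Hence
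\[
F_n(x,v)=\sqrt{2/\pi}\;e^{nh(U_n(iv)-v^2)}\le e^{-nh((v-b)^2-o(1))}\to0 .
\]

\textsc{(2) Inner part.} The set $\mathcal B=\{(x,v):|v|<\pi\Psi(x)\}$ has area $2\pi$, so $F=\mathbf 1_{\mathcal B}/(2\pi)$ is a probability density. Step (1) and (\ref{Fn}) give $\iint(F_n-F)_+\to0$, and therefore $F_n\to F$ in $L^1(\R^2)$. In the variables $(x,v)$, a disk of radius $\sigma$ becomes an ellipse with semi-axes $\sigma$ and $\sigma/h$, both tending to zero. Translation is continuous in $L^1$, so the averages of $F_n$ over these ellipses also converge to $F$ in $L^1$, and almost everywhere along a subsequence.

Thus Lemma \ref{fock}(3) applies at $z=x+ihv$ for almost every $(x,v)\in\mathcal B$. On all of $\Sigma\times\R$, Lemma \ref{fock}(1) gives $\sigma^6|u|^{-2}R_2(z,z+u)\le CF_n(x,v)$ for $|u|\le r_n$. By (\ref{Fn}) and dominated convergence,
\[
\int_\Sigma\int_\R\sup_{0<|u|\le r_n}\Bigl|\frac{\sigma^6R_2(z,z+u)}{|u|^2}-\frac{\mathbf 1_{\mathcal B}(x,v)}{64\pi^2}\Bigr|\,dv\,dx\to0 .
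\]
Integrate out $y=hv$. We find that the density of $\E\chi^{(n)}$ with respect to $n\sigma^{-4}|u|^2dA(u)\,dx$ converges to $\Psi(x)/(16\pi)$ in $L^1(\Sigma)$, uniformly for $|u|\le r_n$. The corresponding density of $\Lambda_n$ is
\[
(n\sigma)^3w_{n\sigma}(\Psi(x))\,\frac{e^{-\eta^2/(4\sigma^2)}}{2\sqrt\pi},
\]
which has the same limit by (\ref{wasym}). Since $n\sigma^{-4}r_n^4$ is bounded, $\epsilon_n\to0$.
\end{proof}

\noindent\textsc{Proof of Theorem \ref{main}.} Every subsequence has a further subsequence along which $n\sigma_n$ converges in $[0,\infty]$. So Lemmas \ref{narrow} and \ref{wide} give $\delta_n,\epsilon_n\to0$. The restricted process $\chi^{(n)}$ is the image of the pair process $\Xi$ under a measurable map, and images of Poisson processes are Poisson. The distance between two Poisson laws is at most the total variation norm of the difference of their intensities. By Proposition \ref{poisson}, the distance in the theorem is at most $12(L_n(r_n)+\epsilon_n)\delta_n+\epsilon_n\to0$. \hfill$\square$

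\medskip
\noindent\textsc{Proof of Corollary \ref{cor1}.} In each regime $L_n(a_nx)\to L(x)$. In the first three rows this follows from (\ref{wasym}) and (\ref{Gasym}), since $a_n/\sigma_n\to0$. In the last two it follows from $n^4G_{\sigma_n}(n^{-4/3}x)=G_{n^{4/3}\sigma_n}(x)$ and the formula for $w_0$. Moreover $\Lambda_n$ is a product measure, and by (\ref{wasym}) its normalized $x$-factor converges in $L^1$ to the normalized last column.

Apply Theorem \ref{main} with $r_n=Ra_n$ for arbitrary $R$. The rescaled gaps converge to the Poisson process on $(0,\infty)$ with mean function $L$, and the positions are independent marks. The event in the statement says that this process has exactly one point in $(x_j,y_j)$ for each $j<k$, no other point below $x_k$, and at least one point in $(x_k,y_k)$. This has the stated probability. Finally, $L$ maps the process to a Poisson process of rate one, whose $k$-th point has a Gamma law. \hfill$\square$

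\section{Proofs for the Planar and Elliptic Case}
\noindent\textsc{Proof of Theorem \ref{planar}.} We use Lemma \ref{pot} with $E=\CC$. By part 2, the distributional Hessian of $\check Q$ is bounded above. Its trace is nonnegative, so it is bounded, and $\check Q\in C^{1,1}$. The second derivatives of $Q$ and $\check Q$ therefore agree almost everywhere on $S^*=\{Q=\check Q\}$. As $\check Q$ is harmonic outside $S\subset S^*$, the measure $\mu_Q=\Delta\check Q/(4\pi)$ has density
\[
\rho=\frac{\Delta Q}{4\pi}\mathbf 1_{S^*}\quad\text{almost everywhere.}
\]

By Taylor's formula and (A1), the hypothesis of Lemma \ref{fock} holds uniformly for $z_n=z\in\Sigma$, with $\ell_n=n^{-1/2}$ and $a=\Delta Q(z)/4$. Here $2\Re q_n$ is the harmonic part of the second order Taylor polynomial. Thus $|p|^2e^{-nQ_n}\le Cn\|p\|^2$ on $\Sigma\supset S_n$, and the domination principle gives
\[
R_1\le Cn\,e^{-n(Q_n-\check Q_n)}\qquad\text{on }\CC .
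\]
By Lemma \ref{pot}(1), $R_1/n$ has an integrable majorant, tends to zero outside $S^*$, and has exponentially small mass outside $\Sigma$. Together with Lemma \ref{fock}(2), this gives $\limsup R_1/n\le\rho$ almost everywhere. Both $R_1/n$ and $\rho$ are probability densities, so $R_1/n\to\rho$ in $L^1(\CC)$.

The averages of $R_1/n$ over disks of radius $n^{-1/2}$ then converge to $\rho$ in $L^1$, and we may pass to a subsequence along which they converge almost everywhere. With respect to $|u|^2dA(u)\,dA(z)$, the intensity of our process has density
\[
n^{-3}\,\frac{R_2(z,z+n^{-3/4}u)}{|n^{-3/4}u|^2}.
\]
By Lemma \ref{fock}(3), this tends to $\pi\rho(z)^3$ for almost every $z$ with $\rho(z)>0$. By Lemma \ref{fock}(1), it is at most $CR_1(z)/n\le C$ on $\Sigma$. Positions outside $\Sigma$ contribute at most $n\int_{\CC\setminus\Sigma}R_1\,dA\to0$. Hence the intensities converge in total variation norm. Finally $\delta\le CR^2n^{-1/2}$ for $r=Rn^{-3/4}$, and Proposition \ref{poisson} applies as before. \hfill$\square$

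\medskip
\noindent\textsc{Proof of Corollary \ref{cor2}.} It suffices to consider sequences $\tau_n\to\tau$ and $r_n$ such that $L_{n,\tau_n}(r_n)$ converges in $[0,\infty]$. The function $L_{n,\tau_n}$ increases continuously from $0$ to $\infty$. So the case of an infinite limit follows by monotonicity from that of a finite limit, which we now treat.

Suppose that $\tau<1$. By (\ref{wasym}) and (\ref{Gasym}),
\[
L_{n,\tau_n}(r_n)\sim\frac{nr_n^4}{64\sigma_n^4}\sim\frac{n^3r_n^4}{4(1-\tau^2)^2}.
\]
Theorem \ref{planar} applies, with $\rho=1/(\pi(1-\tau^2))$ on its support. Its Poisson process has on average $\frac{\pi^2}4x^4\int\rho^3dA=x^4/(4(1-\tau^2)^2)$ points with $|u|\le x$. This agrees with the last display for $x=n^{3/4}r_n$.

Suppose that $\tau=1$. Theorem \ref{main} applies with $V_n=x^2/(1+\tau_n)$, the semicircle density $\Psi$, and width $\sigma_n'=\sqrt{(1-\tau_n)/(2n)}=(1+o(1))\sigma_n$. Now $w_s(a)$ and $s^{-3}G_s(r)$ are nonincreasing in $s>0$, while $s^3w_s(a)$ and $sG_s(r)$ are nondecreasing. So replacing $\sigma_n'$ by $\sigma_n$ changes (\ref{Ln}) only by a factor $1+o(1)$. This proves the uniform statement.

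If $n^{5/3}(1-\tau_n)\to\infty$, then $n^{4/3}\sigma_n\to\infty$. By (\ref{wasym}) and (\ref{Gasym}), boundedness of $L_{n,\tau_n}(r)$ then forces $r/\sigma_n\to0$. In that range $L_{n,\tau_n}(r)\sim c_nr^4$ for some $c_n>0$, which gives the density $x^{4k-1}e^{-x^4}$. The last assertion follows from $n^{4/3}\sigma_n\to s$ and $\frac{\pi^2}3\int\Psi^4dx=\frac{32}{45\pi^2}$. \hfill$\square$

\section{Proof for the Perturbed Unitary Case}
By unitary invariance, the eigenvalues of $n^{4/3}(H_n+B_n)$ have the law of those of $\mathsf D+Y$. Here $\mathsf D=\operatorname{diag}(d_1<\dots<d_n)$ lists the eigenvalues of $n^{4/3}H_n$, and $Y=n^{4/3}U^*B_nU$ with $U$ Haar distributed and independent of $\mathsf D$. By (\ref{one}), (\ref{two}) and Lemma \ref{sup}, for $1\le t\le n^{1/3}$ we have
\begin{equation}\label{counts}
\E\#\{i<j:d_j-d_i\le t\}\le Ct^3,\qquad\sup_x\E\#\{j:|d_j-x|\le t\}\le Ctn^{-1/3}.
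\end{equation}

\begin{lemma}\label{entries}
For each $q\ge1$ we have $\E|Y_{ij}|^q\le C_q$. Every subsequence has a further subsequence along which any fixed number of disjoint principal $2\times2$ blocks of $Y$ converge in law to independent copies of a matrix $Y_\infty$. The law of $Y_\infty$ is invariant under unitary conjugation, and $\Im((Y_\infty)_{11}-(Y_\infty)_{22})$ has law $\nu$.
\end{lemma}

\begin{proof}
The Gaussian quadratic form $g^*B_ng$ has mean zero and variance $\|B_n\|_{\HS}^2$. By the equivalence of moments for Gaussian polynomials of bounded degree, $\E|g^*B_ng|^q\le C_qn^{-q/3}$. The vector $v=g/|g|$ is uniform on the sphere and independent of $|g|$, and $\E|g|^{2q}\ge n^q$. So $\E|n^{4/3}v^*B_nv|^q\le C_q$. This bounds the diagonal entries. The others follow by polarization, because $(v+i^jv')/\sqrt2$ is uniform on the sphere for any two distinct columns $v,v'$ of $U$.

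Any $2k$ columns of $U$ have the law of $\Gamma(\Gamma^*\Gamma)^{-1/2}$, where $\Gamma$ is an $n\times2k$ standard complex Gaussian matrix. We have $\Gamma^*\Gamma/n\to I$ in probability, and $n^{1/3}\Gamma^*B_n\Gamma$ has bounded second moments. Hence the corresponding submatrix of $Y$ differs from $n^{1/3}\Gamma^*B_n\Gamma$ by $o(1)$ in probability. The diagonal $2\times2$ blocks of the latter matrix are independent, identically distributed, unitarily invariant and tight. The hypothesis on $W_n$ identifies the law of the imaginary part.
\end{proof}

Put $b=n^{1/15}$ and $M=n^{1/100}$, and let
\[
\mathcal E=\{d_{j+2}-d_j>b\text{ for all }j\}\cap\{\max_{i,j}|Y_{ij}|\le M\}.
\]
Fischer's inequality gives $\rho_3(x,x',x'')\le\rho_2(x,x')\rho_1(x'')$. So by (\ref{counts}) the first condition fails with probability at most $Cb^4n^{-1/3}$. With Lemma \ref{entries} and a union bound, we get $\PP(\mathcal E)\to1$. When the first condition holds, divide the indices into \emph{clusters}: the pairs $\{j,j+1\}$ with $d_{j+1}-d_j<b/3$, and singletons. The $d_j$ from different clusters are at least $b/3$ apart.

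\begin{lemma}\label{blocks}
(Decoupling) On $\mathcal E$ and for large $n$, the eigenvalues of $\mathsf D+Y$ can be matched one to one, with error at most $3/M$, with the eigenvalues of the blocks $Z_I=(\mathsf D+Y)_{II}$, where $I$ runs over the clusters. Eigenvalues attached to different clusters are at least $b/10$ apart.
\end{lemma}

\begin{proof}
Let $z\in\CC$, and let $P$ be a set of indices with $|d_j-z|\ge b/10$ for $j\in P$. An interval of length $b$ contains at most two of the $d_j$, so
\[
\sum_{j\in P}|d_j-z|^{-1}\le\alpha:=\frac{C\log n}b .
\]
Thus $Y_{PP}(\mathsf D_{PP}-z)^{-1}$ has norm at most $M\alpha\le1/2$ on $\ell^\infty$, and $(\mathsf D+Y-z)_{PP}$ has the inverse
\[
(\mathsf D_{PP}-z)^{-1}\bigl(1+Y_{PP}(\mathsf D_{PP}-z)^{-1}\bigr)^{-1}.
\]
Taking for $P$ all indices, we see that the spectrum lies in the union of the sets $O_I=\{z:\min_{i\in I}|z-d_i|<b/10\}$. These sets are at least $b/10$ apart.

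For $z\in O_I$ take $P=I^c$. By the Schur complement formula, the eigenvalues in $O_I$ are, with multiplicity, the zeros of $\det(Z_I-z-\Phi(z))$, where
\[
\Phi(z)=Y_{IP}\bigl((\mathsf D+Y-z)_{PP}\bigr)^{-1}Y_{PI}
\]
is holomorphic on $O_I$ with entries bounded by $2M^2\alpha$.

Let $\mathcal U$ be the union of the open disks of radius $1/M$ around the eigenvalues of $Z_I$. These eigenvalues are within $\|Y_{II}\|\le2M$ of $\{d_i:i\in I\}$, so $\overline{\mathcal U}\subset O_I$. If $|I|=2$, the off-diagonal entry of a Schur triangular form of $Z_I$ is at most $\|Z_I-Z_I^*\|\le4M$ in modulus. In either case $\|(Z_I-z)^{-1}\|\le5M^3$ outside $\mathcal U$. Since $M^5\alpha\to0$,
\[
\frac{\det(Z_I-z-\Phi(z))}{\det(Z_I-z)}=1+o(1)\qquad\text{uniformly on }O_I\setminus\mathcal U .
\]
So there are no eigenvalues in $O_I\setminus\mathcal U$, and Rouch\'e's theorem on each component of $\mathcal U$ gives the matching.
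\end{proof}

For $t>0$ and a $2\times2$ matrix $Z$, let $u(t,Z)$ be the difference of the eigenvalues of $\operatorname{diag}(t/2,-t/2)+Z$, with the sign chosen so that $\Re u\ge0$.

\begin{lemma}\label{twobytwo}
The image of $t^2dt\otimes\operatorname{Law}(Y_\infty)$ under $u(t,Z)$ is the measure $|u|^2d\xi\,\nu(d\eta)$ on $\{\xi>0\}$.
\end{lemma}

\begin{proof}
Expand the traceless part of $Y_\infty$ in the Pauli matrices, with coefficient vector $\frac12(\mathbf a+i\mathbf b)$, where $\mathbf a,\mathbf b\in\R^3$. The law of $(\mathbf a,\mathbf b)$ is invariant under simultaneous rotations, and $\mathbf b_3$ has law $\nu$. We have
\[
u^2=|\mathbf q|^2-|\mathbf b|^2+2i\,\mathbf q\cdot\mathbf b,\qquad\mathbf q=t\mathbf e_3+\mathbf a .
\]
By rotation invariance we may replace $\mathbf e_3$ by an independent uniform unit vector. This replaces $t^2dt$ by $1/(4\pi)$ times Lebesgue measure on $\R^3$, which is unchanged by the shift $\mathbf a$. So, for fixed $\mathbf b$, we need the image of $d\mathbf q/(4\pi)$.

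If $\mathbf b=0$, then $u=|\mathbf q|$ and the image is $\xi^2d\xi\,\delta_0(d\eta)$. Otherwise $\xi>0$ for almost every $\mathbf q$. Let $q_\parallel$ and $\mathbf q_\perp$ be the components of $\mathbf q$ along and across $\mathbf b$. Then
\[
q_\parallel=\frac{\xi\eta}{|\mathbf b|},\qquad|\mathbf q_\perp|^2=\xi^2-\eta^2+|\mathbf b|^2-q_\parallel^2=(\xi^2+|\mathbf b|^2)\Bigl(1-\frac{\eta^2}{|\mathbf b|^2}\Bigr).
\]
The range is $\xi>0$, $|\eta|\le|\mathbf b|$, and the volume element is $\pi\,d(|\mathbf q_\perp|^2)\,dq_\parallel=2\pi|u|^2d\xi\,d\eta/|\mathbf b|$. So the image is $|u|^2d\xi$ times the uniform law on $[-|\mathbf b|,|\mathbf b|]$. By Archimedes' theorem this uniform law is the conditional law of $\mathbf b_3$ given $|\mathbf b|$. Averaging over $\mathbf b$ proves the lemma.
\end{proof}

\noindent\textsc{Proof of Theorem \ref{pert}.} It suffices to argue along a subsequence as in Lemma \ref{entries}. By Lemma \ref{blocks}, on $\mathcal E$ every gap of $\mathsf D+Y$ of size at most $R$ comes from a cluster $I=\{j,j+1\}$. Put $t=d_{j+1}-d_j$. The gap attached to $I$ is, up to sign, within $6/M$ of the difference $u_I$ of the eigenvalues of $Z_I$, and
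\[
u_I^2=(t+Y_{j+1,j+1}-Y_{jj})^2+4Y_{j,j+1}Y_{j+1,j}.
\]
Its position in the original scale is $n^{-4/3}d_j+o(1)$.

We first discard large $t$. If $|u_I|\le R+1$, then $t\le R+1+4\max_{i,i'\in I}|Y_{ii'}|$. Given $\mathsf D$, this has probability at most $Ct^{-4}$ for $t\ge2(R+1)$. Summing over dyadic ranges of $t$ and using (\ref{counts}), the expected number of clusters with $t>T$ and $|u_I|\le R+1$ is at most $C/T$ for $T\ge2(R+1)$.

Now fix $T$. By Theorem \ref{main} with $\sigma_n=0$, the points $(t,n^{-4/3}d_j)$ with $t\le T$ converge in total variation to the Poisson process with intensity $\frac{\pi^2}3t^2dt\,\Psi(x)^4dx$. Since $Y$ is independent of $\mathsf D$ and its law is invariant under permutations of the indices, Lemma \ref{entries} shows that the blocks $Y_{II}$ converge jointly to independent marks with the law of $Y_\infty$. By Lemma \ref{twobytwo}, the sets $\{\Re u=0\}$ and $\{|u|=R\}$ carry no limiting intensity. The continuous mapping theorem therefore shows that the gaps of size at most $R$ from these clusters converge to a Poisson process. Its intensity is the restriction to $\{|u|\le R\}$ of the image of
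\[
\tfrac{\pi^2}3\,\mathbf 1_{\{t\le T\}}\,t^2dt\otimes\operatorname{Law}(Y_\infty)\otimes\Psi(x)^4dx .
\]
As $T\to\infty$ this increases to the finite measure in the theorem, again by Lemma \ref{twobytwo}. Together with the bound $C/T$, this completes the proof. \hfill$\square$

\section{Conclusion}
The laws $x^{4k-1}e^{-x^4}$ and $x^{3k-1}e^{-x^3}$ are the two ends of one family, described by the intensity (\ref{Lam}). That intensity is a product, and its factors change at different scales. The law of the positions passes from $\Psi$ to a multiple of $\Psi^4$ when $\sigma_n\asymp n^{-1}$. The mean number of gaps below $r$ passes from quartic to cubic growth when $\sigma_n\asymp n^{-4/3}$.

Our computation of the intensity rests on compactness and gives no rate of convergence. It also leaves open the behavior of $H_n+B_n$ when $\|B_n\|_{\HS}\gg n^{-1/3}$.

\begin{thebibliography}{99}
\bibitem{ACV} \textsc{G. Akemann, M. Cikovic, M. Venker}, \textit{Universality at weak and strong non-Hermiticity beyond the elliptic Ginibre ensemble}, Comm. Math. Phys. 362, 2018.

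\bibitem{AB} \textsc{Y. Ameur, S.-S. Byun}, \textit{Almost-Hermitian random matrices and bandlimited point processes}, Anal. Math. Phys. 13, 2023.

\bibitem{BaBr} \textsc{A. D. Barbour, T. C. Brown}, \textit{Stein's method and point process approximation}, Stochastic Process. Appl. 43, 1992.

\bibitem{BB} \textsc{G. Ben Arous, P. Bourgade}, \textit{Extreme gaps between eigenvalues of random matrices}, Ann. Probab. 41, 2013.

\bibitem{Ber} \textsc{R. J. Berman}, \textit{Bergman kernels for weighted polynomials and weighted equilibrium measures of $\CC^n$}, Indiana Univ. Math. J. 58, 2009.

\bibitem{BL} \textsc{T. Bothner, A. Little}, \textit{The complex elliptic Ginibre ensemble at weak non-Hermiticity: bulk spacing distributions}, arXiv:2212.00525.

\bibitem{Bou} \textsc{P. Bourgade}, \textit{Extreme gaps between eigenvalues of Wigner matrices}, J. Eur. Math. Soc. 24, 2022.

\bibitem{Cha} \textsc{C. Charlier}, \textit{Smallest gaps of the two-dimensional Coulomb gas}, arXiv:2507.23502.

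\bibitem{FW} \textsc{R. Feng, D. Wei}, \textit{Small gaps of circular $\beta$-ensemble}, Ann. Probab. 49, 2021.

\bibitem{FG} \textsc{A. Figalli, A. Guionnet}, \textit{Universality in several-matrix models via approximate transport maps}, Acta Math. 217, 2016.

\bibitem{FKS} \textsc{Y. V. Fyodorov, B. A. Khoruzhenko, H.-J. Sommers}, \textit{Almost Hermitian random matrices: crossover from Wigner--Dyson to Ginibre eigenvalue statistics}, Phys. Rev. Lett. 79, 1997.

\bibitem{Gol} \textsc{A. Goldman}, \textit{The Palm measure and the Voronoi tessellation for the Ginibre process}, Ann. Appl. Probab. 20, 2010.

\bibitem{LM} \textsc{P. Lopatto, M. Meeker}, \textit{Smallest gaps between eigenvalues of real Gaussian matrices}, arXiv:2403.09521.

\bibitem{LO} \textsc{P. Lopatto, M. Otto}, \textit{Maximum gap in complex Ginibre matrices}, arXiv:2501.04611.

\bibitem{Lub} \textsc{D. S. Lubinsky}, \textit{A new approach to universality limits involving orthogonal polynomials}, Ann. of Math. 170, 2009; \textit{Bulk universality holds in measure for compactly supported measures}, J. Anal. Math. 116, 2012.

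\bibitem{Lyo} \textsc{R. Lyons}, \textit{Determinantal probability: basic properties and conjectures}, Proceedings of the ICM, Seoul, Vol. IV, 2014.

\bibitem{Ott} \textsc{M. Otto}, \textit{Couplings and Poisson approximation for stabilising functionals of determinantal point processes}, arXiv preprint.

\bibitem{ST} \textsc{E. B. Saff, V. Totik}, \textit{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{SJ} \textsc{D. Shi, Y. Jiang}, \textit{Smallest gaps between eigenvalues of random matrices with complex Ginibre, Wishart and universal unitary ensembles}, arXiv:1207.4240.

\bibitem{Sos} \textsc{A. Soshnikov}, \textit{Statistics of extreme spacing in determinantal random point processes}, Moscow Math. J. 5, 2005.

\bibitem{Vin} \textsc{J. Vinson}, \textit{Closest Spacing of Eigenvalues}, PhD thesis, Princeton University, 2001.

\bibitem{CBE} \textit{Smallest gaps of the circular $\beta$-ensemble for arbitrary $\beta>0$}, arXiv:2612.20193.
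\end{thebibliography}
\end{document}
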